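# Game of arrivals at a two queue network with opposite customer routes: equilibria with infinitely many waves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fluid arrival game at two first-come-first-served queues that open at a given time, when two classes of customers visit both queues in opposite orders. Costs are linear in waiting and departure time, and arrival profiles are absolutely continuous. We prove that an equilibrium always exists and that its costs are unique. The profile itself is unique except in an explicit region, in which the cost preferences agree and the service rates differ. For equal service rates we find the equilibrium explicitly. If the preferences also agree, then for all class sizes each class arrives in infinitely many disjoint intervals. If they differ, the number of intervals is finite, and for fixed class sizes it diverges like the reciprocal of the difference in preferences. For every $N$ there is an open set of parameters on which one class arrives in exactly $N$ intervals. Thus two queues and two classes already produce infinitely many solution structures.

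## 1 Introduction

**Motivation:** In the concert queueing game [11], customers choose when to join a queue that opens at a fixed time, trading waiting against early service. At a single queue, classes with different preferences arrive one after another, each in one interval. Bandyopadhyay and Juneja [3] asked how much of this survives when two classes take different routes through two queues. They found four solution structures for one routing and eight for another, and suggested that this number grows rapidly with the network. In one of their structures a class splits its arrivals between two intervals. Whenever their equilibrium is unique, no class uses more than two, and the total arrival stream has no gap.

The four routings listed in [3] are all feed-forward. There is a fifth, in which one class goes from queue 1 to queue 2 and the other from queue 2 to queue 1. An example is a clinic where some patients see the doctor before a test and others after it.

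**Problem description:** We study this routing in the model of [3] and call it the Opposite Route System (ORS). A *wave* is a connected component of the set of arrival times of a class. We ask whether the equilibrium is still unique, and how many waves it can have.

**Brief overview of results:** Let $\mu_1,\mu_2$ be the service rates and $\gamma^{(1)},\gamma^{(2)}$ the cost preferences.

**1)** For all parameters an equilibrium exists and its costs are unique. We determine exactly when the profile is unique. This is always so if $\gamma^{(1)}\ne\gamma^{(2)}$ or $\mu_1=\mu_2$ (Theorem 3.1).

**2)** If $\mu_1=\mu_2$ and $\gamma^{(1)}=\gamma^{(2)}$, both classes arrive in infinitely many waves of geometrically decreasing length. There are infinitely many periods in which nobody arrives (Theorem 3.3).

**3)** If $\mu_1=\mu_2$ and $\gamma^{(1)}\neq\gamma^{(2)}$, we construct the equilibrium and count its waves. The construction extends to some nearby unequal rates (Theorem 3.2). As a result, every finite number of waves occurs on an open set of parameters (Corollary 3.1).

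Uniqueness is proved in [3] by eliminating all but one of finitely many candidate structures. No such list exists here. We use instead an entropy inequality that compares two equilibria without knowing the structure of either.

**Related literature:** Arrival games at queues go back to Glazer and Hassin [6]; see [9] for a survey. Networks were treated by Honnappa and Jain [10], and heterogeneous routes in [3], which is the closest work to ours. Wang and Honnappa [18] allow feedback for a single class, proving existence in three topologies and uniqueness in two. Arlotto, Frazelle and Wei [2] study two stations visited in either order, with customers who are present at the opening and choose their order. Opposite routes are also the topology of the classical instability examples [13, 16].

In transportation, the model of Vickrey [17] has been extended to many classes [14] and to corridors [1]. Indexing users by the time they leave, as we do, is the device of [1]. In route choice games with a prescribed inflow, equilibria can have exponentially many phases on growing networks [5]. With tolls they can have infinitely many over an unbounded horizon [15, 8]. Our waves come from timing alone, at two queues and in bounded time.

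Step 1 of our comparison argument is in the spirit of Kružkov's $L^1$ estimate [12]. Logarithmic Lyapunov functions for first-come-first-served networks appear in [4] and [8], where they act on rates along one trajectory. Here the logarithm acts on a shifted difference of two equilibria.

**Outline of the paper:** Section 2 gives the model. Section 3 states the structural properties of equilibria and then treats unequal and equal preferences. Section 4 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Fluid Model

Two queues start service at time zero. Class $i\in\{1,2\}$ consists of a mass $\Lambda^{(i)}>0$ of infinitesimal users, who join queue $i$, then the other queue, and then leave. We relabel so that $\mu_1\ge\mu_2$, and choose the unit of mass so that

$$\mu_2=1,\qquad \mu_1=\mu\ge 1.$$

Put $T=\Lambda^{(1)}+\Lambda^{(2)}$. The arrival profile $F^{(i)}(t)$ is the mass of class $i$ that has entered the network by time $t\in\mathbb R$. As in the analysis of [3], we consider absolutely continuous profiles. For a cumulative function $B$, we write $\mathcal S(B)$ for the support of $dB$, and $f_*B$ for the cumulative function of the image of $dB$ under $f$.

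### 2.2 Waiting and Departure Times

A queue with rate $\nu$ and cumulative input $A$ has unused service, departure time and waiting time

$$U(t)=\sup_{0\le s\le t}[\nu s-A(s)]^+,\qquad \tau(t)=\frac{A(t)+U(t)}{\nu},\qquad W(t)=\tau(t)-t,\tag{1}$$

with $U(t)=0$ for $t<0$. The function $\tau$ is continuous and non-decreasing, $\tau(t)\geq t^+$, and $U$ is locally constant where $W>0$. In ORS the two inputs satisfy

$$A_1=F^{(1)}+(\tau_2)_*F^{(2)},\qquad A_2=F^{(2)}+(\tau_1)_*F^{(1)}.\tag{2}$$

The departure times from the network are $\tau^{(1)}=\tau_2\circ\tau_1$ and $\tau^{(2)}=\tau_1\circ\tau_2$. Since (2) is circular, we regard its solution as part of an equilibrium. Remark A.1 shows that an equilibrium profile admits only one solution.

### 2.3 Solution Concept

A class $i$ user pays $\gamma^{(i)}\in(0,1)$ per unit of waiting and $1-\gamma^{(i)}$ per unit of departure time. Arriving at $t$ therefore costs $\tau^{(i)}(t)-\gamma^{(i)}t$.

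**Definition 2.1.** The pair $\{F^{(1)},F^{(2)}\}$ is an *Equilibrium Arrival Profile* (EAP) if, for $i=1,2$, every point of $\mathcal S(F^{(i)})$ minimizes the class $i$ cost over $\mathbb R$. The minimum is denoted by $c^{(i)}$.

We abbreviate $a=\gamma^{(1)}$ and $b=\gamma^{(2)}$, and define the affine maps

$$Lt=c^{(1)}+at,\qquad Mt=c^{(2)}+bt.$$

Their fixed points are $T^{(i)}=c^{(i)}/(1-\gamma^{(i)})$, and their powers denote iterates. The equilibrium conditions say that $\tau^{(1)}\ge L$ and $\tau^{(2)}\ge M$, with equality on the respective supports.

## 3 Opposite Route System (ORS)

Theorem 3.1 covers all parameters. Theorems 3.2 and 3.3 give the explicit forms.

**Theorem 3.1.** *ORS has an EAP, and all EAPs have the same costs $c^{(1)},c^{(2)}$. The EAP is unique unless $\gamma^{(1)}=\gamma^{(2)}=\gamma$ and*

$$\frac{\Lambda^{(1)}}{T}<\lambda^\sharp:=\sum_{k\ge1}\min\left\{(1-\gamma)\gamma^k,\ (\mu-1)(1-\gamma^k)\right\}.$$

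*In that case the EAPs form an infinite convex set.*

**Structural properties of EAP.** We will see that queue 2 never idles before everyone has left. An EAP is then described by the way this queue divides its output between class 1, with cumulative output $G$, and class 2, with cumulative output $H$.

**Definition 3.1.** A *schedule* is a triple $(c^{(1)},c^{(2)},G)$ with $c^{(1)}>0$ and $c^{(2)}\ge0$. Here $G$ is Lipschitz with $0\le G'\le1$, vanishes on $(-\infty,0]$, and is constant on $[T^{(1)},\infty)$. For a schedule, put

$$T=\max\{T^{(1)},T^{(2)}\},\qquad H(t)=\min\{t^+,T\}-G(t),\qquad A=G\circ L+H.$$

Its *masses* are $G(T)$ and $H(T)$, which sum to $T$. Let $U,\tau,W$ be given by (1) with input $A$ and rate $\mu$, and let

$$\phi(t)=\tau(t)-M\tau(L^{-1}t).$$

The schedule is *consistent* if $c^{(2)}$ and both masses are positive and, for a.e. $t\in[0,T^{(1)}]$,

$$\phi(t)>0\ \Rightarrow\ G'(t)=1,\qquad \phi(t)<0\ \Rightarrow\ G'(t)=0.\tag{3}$$

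Condition (3) gives the service slot $t$ at queue 2 to the class that is prepared to reach that queue earlier in order to get it. Scaling time, costs and masses by a common factor preserves consistency.

**Lemma 3.1 (Reduction).** *The formulas*

$$F^{(1)}=G\circ L,\qquad F^{(2)}=(M^{-1}\circ\tau)_*H\tag{4}$$

*give a bijection from consistent schedules with masses $\Lambda^{(1)},\Lambda^{(2)}$ to EAPs, and $c^{(1)},c^{(2)}$ are the equilibrium costs. The supports of $F^{(1)}$ and $F^{(2)}$ are homeomorphic to those of $G$ and $H$.*

**Lemma 3.2 (Existence).** *For all positive masses there is a consistent schedule.*

**Lemma 3.3 (Sign of $\phi$).** *A consistent schedule has the following properties.*

1. *$\phi$ vanishes at a point of $[0,T^{(1)})$ that depends only on $G$ and $T^{(1)}$.*
2. *Let $\zeta$ be the first non-negative zero of $\phi$, and let $t\in[\zeta,T^{(1)}]$. If $a\le b$ and $\phi(t)>0$, then $W(t)=0$. If $a\ge b$ and $\phi(t)<0$, then $W(L^{-1}t)=0$.*
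3. *If $L\ne M$, then on some interval $(T^{(1)}-\delta,T^{(1)})$ the function $\phi$ is non-zero and has the sign of $L-M$.*

**Lemma 3.4 (Comparison).** *Let $(c^{(1)},c^{(2)},G)$ and $(c^{(1)},c^{(2)}-\varepsilon,\tilde G)$ be consistent schedules.*

1. *If $\varepsilon>0$, then $\tilde G(T^{(1)})>G(T^{(1)})$.*
2. *If $\varepsilon=0$ and $L\neq M$, then $\tilde G=G$.*

**Intuition behind the comparison:** Let $w=\mu(\tilde\tau-\tau+\varepsilon/(1-b))$. By (3), the product of $\tilde G'(t)-G'(t)$ and $w(t)-b\,w(L^{-1}t)$ is non-negative. After taking logarithms, the factor $b$ becomes the additive constant $\log(1/b)$. On integration this constant multiplies the change in the mass of class 1, and the other terms cancel or have a favourable sign. The four lemmas are proved in Appendix A.

***Proof of Theorem 3.1:*** Existence follows from Lemmas 3.1 and 3.2.

Suppose two EAPs have different ratios $c^{(2)}/c^{(1)}$. Scale their schedules to a common $c^{(1)}$, which leaves the shares $G(T)/T$ unchanged. By Lemma 3.4(1), the schedule with the smaller $c^{(2)}$ has strictly more class 1 mass. Its total mass $\max\{T^{(1)},T^{(2)}\}$ is no larger. The shares therefore differ, a contradiction. So the ratio is the same in all EAPs, and $\max\{T^{(1)},T^{(2)}\}=\Lambda^{(1)}+\Lambda^{(2)}$ then fixes both costs.

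If $a\ne b$, then $L\neq M$, and Lemma 3.4(2) gives uniqueness. The case $a=b$ is completed in Theorem 3.3. ∎

### 3.1 Unequal Preferences: $\gamma^{(1)}\ne\gamma^{(2)}$

In this subsection we assume $a>b$. When $\mu=1$ this is only a choice of labels.

**Specification of the EAP.** For $r\ge1$ let

$$e_j(r)=[rb^j-a^j]^+,\qquad E_k(r)=\sum_{j\ge k}e_j(r),\qquad \sigma(r)=\frac{\sum_{j\ge0}(j+1)e_j(r)}{\sum_{j\ge0}\max\{rb^j,a^j\}}.$$

Both $E_0$ and $\sigma$ are continuous, vanish at $r=1$, and increase strictly. For $\sigma$, this is seen by dividing numerator and denominator by $r$. Define $\rho^\star$ by $E_0(\rho^\star)=1/a$. Given $T>0$ and $\rho\in(1,\rho^\star]$, put

$$\begin{gathered}y=\frac{T}{\sum_{j\geq0}\max\{\rho b^j,a^j\}},\qquad c^{(1)}=(1-a)T,\qquad c^{(2)}=\rho y,\\ d_k=yE_k(\rho),\qquad \xi=d_0,\qquad N=\left\lceil\frac{\log\rho}{\log(a/b)}\right\rceil.\end{gathered}\tag{5}$$

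Then $d_k>0$ exactly for $k<N$. Since $T=\xi+y/(1-a)$, we have $L\xi-\xi=y$ and $c^{(1)}-\xi=y(1-aE_0(\rho))\ge0$.

For $\theta\in[0,\xi]$, let $y_\theta=L\theta-\xi$ and define $r_\theta\geq1$ by $E_0(r_\theta)=\theta/y_\theta$. If $\rho<\rho^\star$, then $r_\theta$ increases strictly from $1$ to $\rho$. If $\rho=\rho^\star$, then $y_\theta=a\theta$ and we take $r_\theta\equiv\rho$. The intervals $L^k[0,c^{(1)}]$, $k\geq 0$, tile $[0,T)$. Define $H$, and hence $G$, by

$$H(L^k\theta)=\sum_{j<k}d_j+\begin{cases}y_\theta E_k(r_\theta)&\text{if }0\le\theta\le\xi,\\ d_k&\text{if }\xi\le\theta\le c^{(1)}.\end{cases}\tag{6}$$

**Theorem 3.2.** *Let $a>b$.*

1. *Suppose $\mu=1$ and $\Lambda^{(2)}/T<\sigma(\rho^\star)$. The EAP is given by (4)–(6), where $\sigma(\rho)=\Lambda^{(2)}/T$. Class 1 arrives in one wave and class 2 in exactly $N$ waves. For $k=0,\dots,N-1$, wave $k$ of class 2 has mass $d_k$ and ends at time $c^{(2)}(1-b^k)/(1-b)$.*
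2. *Suppose $\mu=1$ and $\Lambda^{(2)}/T\ge\sigma(\rho^\star)$. Let $m\ge0$ solve $(\Lambda^{(2)}-m)/(T-m)=\sigma(\rho^\star)$. Queue 2 serves only class 2 during $[0,m]$. It then follows the schedule (5)–(6) for $T-m$ and $\rho^\star$, delayed by $m$, with each cost $c^{(i)}$ raised by $(1-\gamma^{(i)})m$. Each class arrives in one wave.*
3. *If $\{F^{(1)},F^{(2)}\}$ is the EAP of case 1, then $\{F^{(1)}(t),F^{(2)}(\mu t)\}$ is the EAP for every $\mu$ with*
$$1\le\mu\le1+a^{N-1}(c^{(1)}-\xi)/T.$$

By Theorem 3.1 it suffices to check that these schedules are consistent. This is done in Appendix B.

**Remark 1.** Take $\mu=1$, $a=1/2$, $b=1/3$, $\Lambda^{(1)}=116$ and $\Lambda^{(2)}=162$. Then $\rho=5/2$, and the costs are $139$ and $180$. Class 1 arrives during $[-10,278]$. Class 2 arrives during $[-525,0]$, $[10,180]$ and $[195,240]$, with masses $134$, $26$ and $2$.

**Corollary 3.1.**

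1. *For every $N\ge1$ there is a non-empty open set of parameters $(\mu_i,\gamma^{(i)},\Lambda^{(i)})_{i=1,2}$ on which class 2 arrives in exactly $N$ waves in the unique EAP.*
2. *Fix the masses and $\mu=1$, and let $a>b$ both tend to $\gamma\in(0,1)$. Then the number of class 2 waves satisfies*
$$N\sim\frac{1}{\log(a/b)}\,\log\frac{\Lambda^{(1)}+\Lambda^{(2)}}{\Lambda^{(1)}+\gamma\Lambda^{(2)}}.$$

***Proof:*** We have $e_{j+k}\le a^ke_j$. This gives $E_0(r)\le(r-1)/(1-a)$, so $\rho^\star\ge1/a$. It also gives $\sigma\le E_0/(1+(1-a)E_0)$, so $\sigma<1$ on $(1,\rho^\star)$. The root $\rho$ depends continuously on the parameters, because $\sigma$ is jointly continuous in $(a,b,r)$ and strictly increasing in $r$.

For (1), choose $b<a$ with $(a/b)^N<1/a$, and $\rho$ strictly between $(a/b)^{N-1}$ and $(a/b)^N$. Take masses with $\Lambda^{(2)}/T=\sigma(\rho)$, and take $\mu$ strictly inside the range of Theorem 3.2(3). All these inequalities persist under small changes of the parameters.

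For (2), at $a=b=\gamma$ we have $\sigma(r)=(1-1/r)/(1-\gamma)$. Hence $\rho\to T/(\Lambda^{(1)}+\gamma\Lambda^{(2)})\in(1,1/\gamma)$. So eventually $\rho<1/a\le\rho^\star$, and (5) applies. ∎

**Remark 2.** For equal rates, equal masses, $b=1/2$ and $a=1/2+2^{-n}$, we get $N\sim2^{n-1}\log(4/3)$. The number of waves can thus be exponential in the number of digits of the parameters.

### 3.2 Equal Preferences: $\gamma^{(1)}=\gamma^{(2)}=\gamma$

Put $c=(1-\gamma)T$ and $s_k=(1-\gamma^k)T$.

**Theorem 3.3.** *Let $\gamma^{(1)}=\gamma^{(2)}=\gamma$.*

1. *If $\mu=1$, the EAP is unique and both costs equal $c$. Class $i$ arrives at rate $\gamma$ during the disjoint intervals*
$$\left[s_k-(1-\gamma)\gamma^{k-1}\Lambda^{(i)},\ s_k\right],\qquad k=0,1,2,\dots,$$
*and at no other time.*
2. *If $\mu>1$ and $\Lambda^{(1)}/T\le\lambda^\sharp$, both costs equal $c$. The EAPs are the pairs $\{G\circ L,H\circ L\}$ given by the schedules $(c,c,G)$ with $G(T)=\Lambda^{(1)}$ and*
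$$G(c)=0,\qquad \gamma G'(Lt)\le\mu-1+G'(t)\ \text{ a.e. on }[0,T].\tag{7}$$
*There is one EAP if $\Lambda^{(1)}/T=\lambda^\sharp$, and there are infinitely many otherwise.*
3. *If $\mu>1$ and $\Lambda^{(1)}/T>\lambda^\sharp$, the two costs differ and the EAP is unique.*

**Remark 3.** In case 1, the two groups present at time $s_k$ exchange queues. New users join a queue only once the other group has finished flowing into it. Both groups finish at time $s_{k+1}$, when the network holds a copy of its state at $s_k$, scaled by $\gamma$. After each $s_k$, nobody arrives for a time $(1-\gamma)\gamma^k\min_i\Lambda^{(i)}$.

The proof uses the following lemma, proved in Appendix A.5.

**Lemma 3.5.** *A consistent schedule with $L=M$ either satisfies (7), or has $\mu=1$ and, for all $k\geq0$,*

$$G'=0\ \text{ on }L^k(0,\xi),\qquad G'=1\ \text{ on }L^k(\xi,c),\qquad\text{where }\xi=(1-\gamma)H(T).\tag{8}$$

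***Proof of Theorem 3.3:*** **Schedules satisfying (7):** For a schedule $(c,c,G)$, condition (7) says that $A(0)=0$ and $A'\le\mu$, that is, $W=0$ on $[0,T]$. Then $\phi(t)=\min\{t-c,0\}$ on $[0,T]$, so (3) holds, and (4) gives $F^{(2)}=H\circ L$.

By induction on $k$, (7) implies that on $L^k[0,c]$,

$$G'\le g_k:=\min\Big\{1,\ (\mu-1)\sum_{j=1}^k\gamma^{-j}\Big\}.$$

The choice $G'=g_k$ satisfies (7) and has mass $\sum_kc\gamma^kg_k=\lambda^\sharp T$. It is therefore the only solution with this mass, and no solution has more. Each smaller positive mass is attained in infinitely many ways: take $G'=g_k$ on $L^kS$ and $G'=0$ elsewhere, for any set $S\subset[0,c]$ of the appropriate measure.

**Cases 2 and 3:** In case 2 we have found an EAP with $L=M$. Since costs are unique, all EAPs have $L=M$, and they satisfy (7) by Lemma 3.5. They form a convex set, because the conditions on $G$ are linear and the profile is affine in $G$. In case 3, Lemma 3.5 excludes $L=M$, so Lemma 3.4(2) gives uniqueness.

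**Case 1:** Define $G$ by (8) with $\xi=(1-\gamma)\Lambda^{(2)}$. It has the required masses. Here $\tau=A$, so $\tau=0$ up to $L^{-1}\xi$ and $\tau(0)=c-\xi$. Moreover $\tau'=\gamma$ on $L^{k-1}(\xi,c)$ and $\tau'=1$ on $L^k(0,\xi)$, for $k\ge0$. Hence $\phi(t)=\min\{t-\xi,0\}$ on $[0,T]$, and the schedule is consistent.

So all EAPs have $L=M$. Since $\lambda^\sharp=0$, none satisfies (7), and Lemma 3.5 gives uniqueness. The formula $F^{(1)}=G\circ L$ gives the waves of class 1. Exchanging the labels gives those of class 2. ∎

## 4 Conclusion

With opposite routes, distinct preferences still give a unique equilibrium. Its solution structures, however, cannot be listed: every finite number of waves occurs on an open set of parameters, and equal rates with equal preferences force infinitely many. The growth in complexity anticipated in [3] for large networks is already unbounded at two queues.

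Our explicit formulas cover equal service rates and the regions in Theorems 3.2(3) and 3.3(2). For the remaining parameters we proved existence and uniqueness, but did not count the waves.

## Appendix

We use repeatedly that two Lipschitz functions have equal derivatives a.e. on the set where they agree. For a schedule, let $I=[L^{-1}0,T^{(1)}]$. On $I$,

$$\mu\tau(t)=t^++G(Lt)-G(t)+U(t).\tag{9}$$

Since $A(t)\ge t$ on $[0,T^{(1)}]$, we have $U(t)\le(\mu-1)t^+$ on $I$. Hence $\mu(\tau(t)-t^+)\le G(Lt)-G(t)\le Lt-t^+$, and so

$$t^+\le\tau(t)\le Lt\qquad\text{on }I.\tag{10}$$

In particular $\tau(L^{-1}0)=0$, and queue 1 is empty at $T^{(1)}$. It stays empty afterwards, since its input rate is then $H'\le\mu$.

## A Proofs of Lemmas in Section 3

### A.1 Proof of Lemma 3.1

**From an EAP to a schedule.** On $\mathcal S(F^{(1)})$ we have $t^+\le Lt$. This support is not a single point, so $c^{(1)}>0$. The support is also bounded, and class 1 has left by time $T^{(1)}$. The same holds for class 2. If both queues are empty at some $t\ge0$, then $t\ge Lt$ and $t\ge Mt$. Thus the network is non-empty on $[0,\bar T)$ and everyone has left by $\bar T$, where $\bar T=\max_iT^{(i)}$.

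Let $S_i$ be the cumulative output of queue $i$. Then

$$Z:=S_1-S_2=(\text{class 1 mass in queue 2})-(\text{class 2 mass in queue 1}).$$

Where $Z<0$, queue 1 is non-empty, so $Z'\ge\mu-1\ge0$. As $Z(0)=0$, it follows that $Z\ge0$. On the set where queue 2 is empty and queue 1 is not, we therefore have $Z=0$, and so $S_2'=S_1'\ge1$ a.e. Hence $S_2(t)=\min\{t^+,\bar T\}$, and $\bar T=\Lambda^{(1)}+\Lambda^{(2)}$.

Let $G$ and $H$ be the outputs of the two classes from queue 2. Since $\tau^{(1)}=L$ on $\mathcal S(F^{(1)})$, we have $F^{(1)}=G\circ L$. So $A_1=A$ and $\tau_1=\tau$. Since $\tau\circ\tau_2=M$ on $\mathcal S(F^{(2)})$, we have $F^{(2)}=(M^{-1}\circ\tau)_*H$. The schedule thus determines the EAP. It remains to check (3).

- If $t\in\mathcal S(G)$, then $\tau_2(\tau(L^{-1}t))=t$. The class 2 equilibrium inequality at the arrival time $\tau(L^{-1}t)$ reads $\phi(t)\ge0$.
- If $t\in\mathcal S(H)$, then $t=\tau_2(u)$ and $\tau(t)=Mu$ for some $u\in\mathcal S(F^{(2)})$. The class 1 inequality gives $\tau_2(\tau(L^{-1}t))\ge\tau_2(u)$. Hence $\tau(L^{-1}t)\ge u$, unless $t$ is one of the countably many values that $\tau_2$ takes on an interval. This says that $\phi(t)\le0$.

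**From a schedule to an EAP.** On $[0,T]$ put

$$\beta_1=\tau\circ L^{-1},\qquad \beta_2=M^{-1}\circ\tau,\qquad \beta=\min\{\beta_1,\beta_2\},$$

so that $\phi=b(\beta_2-\beta_1)$. For $t\le T^{(1)}$, (10) gives $\beta_1(t)\le t$. For $T^{(1)}<t\le T$ we have $\beta_2(t)=M^{-1}t\le t\le\beta_1(t)$. Thus $\beta(t)\le t$, and $\beta(T)=\min\{L^{-1}T,M^{-1}T\}=T$. Together with (3), this also shows that $\beta=\beta_1$ $dG$-a.e. and $\beta=\beta_2$ $dH$-a.e.

From $\mu\tau'\ge A'$ we get $\beta_1'\ge G'/\mu$ and $\beta_2'\ge H'/\mu$. As $G'+H'=1$, it follows that $\beta'\ge1/(2\mu)$. So $\beta$ has a Lipschitz inverse. Therefore $F^{(2)}=\beta_*H$ is absolutely continuous, and the claim about supports holds.

If queue 1 has departure time $\tau$, the input of queue 2 is $\beta_*G+\beta_*H$. This equals $\beta^{-1}$ on $[\beta(0),T]$. Since $\beta^{-1}(u)\ge u$, queue 2 does not idle, and $\tau_2\circ\beta$ is the identity. Hence $(\tau_2)_*F^{(2)}=H$, and (2) holds. For $t\in[0,T]$,

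$$\tau^{(1)}(L^{-1}t)=\tau_2(\beta_1(t))\ge t,\qquad \tau^{(2)}(\beta(t))=M\beta_2(t)\ge M\beta(t),$$

with equality on $\mathcal S(G)$ and $\mathcal S(H)$ respectively. Arriving before $L^{-1}0$, respectively $\beta(0)$, does not advance the departure. A class $i$ user arriving at $u\geq T^{(i)}$ pays at least $(1-\gamma^{(i)})u\geq c^{(i)}$. So (4) is an EAP with costs $c^{(i)}$, and its schedule is the given one. ∎

**Remark A.1.** In an EAP, $F^{(1)}(t)+F^{(2)}(t)-t$ is the class 1 mass in queue 1 plus the content of queue 2. Because $Z\ge0$ and the network is non-empty, this is positive on $[0,T)$. So the network is non-empty on $[0,T)$ under any solution of (2). The contents of a non-empty queue fix its output for a positive time, and with it the input and output of the other queue. Two solutions that agree up to some $t<T$ therefore agree a little longer, and hence coincide.

### A.2 Proof of Lemma 3.2

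We use the following theorem [7]. A correspondence from a non-empty compact convex subset of a Banach space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

Let $\lambda=\Lambda^{(1)}/(\Lambda^{(1)}+\Lambda^{(2)})$. Consider schedules with $T^{(1)}=1$ and $T^{(2)}=z\in[0,1/\lambda]$. The admissible functions $G$ form a compact convex set $\mathcal K\subset C[0,1]$, and $\phi\in C[0,1]$ depends continuously on $(G,z)$. Map $(G,z)$ to the set of pairs $(\hat G,\hat z)$ such that

- $\hat G$ maximizes $\int_0^1\phi\,d\hat G$ over $\mathcal K$, and
- $\hat z$ is the point of $[0,1/\lambda]$ nearest to $z+G(1)-\lambda\max\{1,z\}$.

The integral is jointly continuous in $(\phi,\hat G)$, so there is a fixed point. It satisfies (3).

If $z=0$, then $\phi(t)\ge(1-b)\tau(t)>0$ on $(0,1]$. This gives $G(1)=1$ and $\hat z>0$, which is impossible. If $z=1/\lambda$, then $\hat z=z$ forces $G(1)=1=\lambda z$. Thus $z>0$ and $G(1)=\lambda\max\{1,z\}$ in all cases. Scaling gives the required masses. ∎

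### A.3 Proof of Lemma 3.3

**(1)** The supports of $G'\,dt$ and $(1-G')\,dt$ in $[0,T^{(1)})$ are relatively closed and cover this interval. By (3), $\phi\ge0$ on the first and $\phi\le0$ on the second. The first is non-empty since $G(T)>0$. If the second were empty, then

$$\phi(T^{(1)})=(L-M)T^{(1)}=(1-b)(T^{(1)}-T^{(2)})\tag{11}$$

would be non-negative, giving $T=T^{(1)}$ and $H(T)=0$. By connectedness the two supports meet, and $\phi$ vanishes where they do.

**(2)** Let $t_0$ be the last zero of $\phi$ before $t$.

Suppose $a\le b$ and $\phi(t)>0$. On $(t_0,t)$ we have $G'=1$, so $A'\le a$ and $\mu(\tau\circ L^{-1})'\ge1$. If $W(t_0)>0$, then $\mu\phi'\le a-b\le0$ just after $t_0$, a contradiction. So queue 1 is empty at $t_0$. Its input rate is below $\mu$, so it stays empty until $t$.

Suppose $a\ge b$ and $\phi(t)<0$. On $(t_0,t)$ we have $G'=0$ and $\mu\tau'\ge1$, while $A'\le1$ on $L^{-1}(t_0,t)$. If $W(L^{-1}t_0)>0$, then $\mu\phi'\ge1-b/a\ge0$ just after $t_0$, a contradiction. So queue 1 is open and empty at $L^{-1}t_0$, and it stays empty until $L^{-1}t$.

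**(3)** If $T^{(1)}\ne T^{(2)}$, use (11) and continuity. Otherwise both equal $T$, and $a\ne b$. By (10), the function $R(t)=(T-\tau(t))/(T-t)$ takes values in $[a,1]$ on $I\setminus\{T\}$. It is below $1$ exactly where $W>0$. Also

$$\phi(t)=(T-t)\left(\tfrac ba R(L^{-1}t)-R(t)\right).$$

Let $t\in[\zeta,T)$ with $R(t)<1$. If $a<b$, part (2) gives $\phi(t)\le0$, so $R(L^{-1}t)\le(a/b)R(t)$. If $a>b$, it gives $\phi(Lt)\ge0$, so $R(Lt)\le(b/a)R(t)$. For $t$ close enough to $T$, either bound can be iterated until it contradicts $R\ge a$. Hence $W=0$ near $T$, and there $\phi(Ls)=Ls-Ms$. ∎

### A.4 Proof of Lemma 3.4

Put

$$D=\tilde G-G,\qquad V=\tilde U-U,\qquad \kappa=\frac{\mu\varepsilon}{1-b},\qquad w=\kappa+\mu(\tilde\tau-\tau).$$

By (9), $w(t)=\kappa+D(Lt)-D(t)+V(t)$ on $I$. By (10), $w=\kappa$ at both ends of $I$. Also $\mu(\tilde\phi-\phi)(t)=w(t)-bw(L^{-1}t)$.

By (3), $D'>0$ implies $\tilde\phi\ge0\ge\phi$, and $D'<0$ implies the reverse. Where $w>\kappa$ we have $\tilde W>0$, so $V'\le0$. Likewise $V'\geq0$ where $w<\kappa$. Thus, almost everywhere,

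$$D'(t)\big(w(t)-bw(L^{-1}t)\big)\ge0,\qquad V'(t)\big(w(t)-\kappa\big)\le0.\tag{12}$$

For a bounded Borel function $f$ on $I$, a change of variables gives

$$\int_Ifw'=\int_0^{T^{(1)}}D'(t)\big(f(L^{-1}t)-f(t)\big)\,dt+\int_IfV'.\tag{13}$$

The left side vanishes if $f$ is a function of $w$, because $w$ has equal values at the ends of $I$.

**Step 1: $w\ge0$.** Let $J=(-\infty,0]$ if $\varepsilon>0$, and $J=(-\infty,0)$ if $\varepsilon=0$. Take $f=\mathbf 1_J(w)$ in (13).

If $f(L^{-1}t)=1$ and $f(t)=0$, then $w(t)>bw(L^{-1}t)$, so $D'(t)\ge0$. In the opposite case $D'(t)\le0$. Where $f=1$ we have $w<\kappa$, so $V'\ge0$. Both integrands on the right of (13) are therefore non-negative, and must vanish:

$$f(t)D'(t)=f(L^{-1}t)D'(t),\qquad f(t)V'(t)=0\qquad\text{a.e.}\tag{14}$$

Let $P(t)=\int_0^tfD'$. Then $P=0$ for $t\le0$. By (14), $f(t)w'(t)=aP'(Lt)-P'(t)$. Integrating from the left end of $I$ gives

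$$\min\{w(t),0\}=P(Lt)-P(t).\tag{15}$$

So $P(Lt)\le P(t)$, and hence $P\le0$. Moreover $P$ is constant near $T^{(1)}$. If $\varepsilon>0$, this is because $f=0$ there. If $\varepsilon=0$, it is because $D'=0$ there, by Lemma 3.3(3).

Suppose $\min P<0$, and let $t_0\in(0,T^{(1)})$ be the first minimizer. By (15), $w(t_0)\ge0>w(L^{-1}t_0)$. Then (12) gives $D'\ge0$, and so $P'\ge0$, in a neighbourhood of $t_0$. This contradicts the choice of $t_0$. Hence $P\equiv0$ and $w\ge0$.

When $\varepsilon>0$, (14) and $P\equiv0$ give more. Almost everywhere on $\{D'\neq0\}$, both $w(t)$ and $w(L^{-1}t)$ are positive. Almost everywhere on $\{V'\ne0\}$, $w(t)$ is positive.

**Step 2: the entropy inequality.** Let $\varepsilon>0$ and $0<\eta<\kappa$. Take $f_\eta=\log(\max\{w,\eta\}/\kappa)$ in (13) and rearrange:

$$D(T^{(1)})\log\frac1b=\int_0^{T^{(1)}}D'(t)\Big(f_\eta(t)-f_\eta(L^{-1}t)+\log\frac1b\Big)dt+\int_I(-f_\eta V').$$

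The last integrand is non-negative by (12). By (12) and $w\ge0$, the bracket is non-negative where $D'>0$, and is at most $\log(1/b)$ where $D'<0$. As $|D'|\le1$, the first integrand is at least $-\log(1/b)$. Letting $\eta\to0$, Fatou's lemma and Step 1 give

$$D(T^{(1)})\log\frac1b\ \ge\ \int_{\{D'\ne0\}}D'(t)\log\frac{w(t)}{b\,w(L^{-1}t)}\,dt+\int_{I\cap\{V'\ne0\}}V'(t)\log\frac{\kappa}{w(t)}\,dt.\tag{16}$$

Both integrands are non-negative by (12). Therefore $D(T^{(1)})\ge0$.

**Step 3: strictness.** Suppose $\varepsilon>0$ and $D(T^{(1)})=0$. By (16), $w(t)=bw(L^{-1}t)$ a.e. on $\{D'\ne0\}$. So $w'(t)$ and $w'(L^{-1}t)$ have the same sign a.e. on this set. Similarly $w=\kappa$, and so $w'=0$, a.e. on $I\cap\{V'\ne0\}$.

Taking $f=\operatorname{sgn}w'$ in (13) now gives $\int_I|w'|=0$. Thus $w\equiv\kappa$. Since $\kappa\ne b\kappa$, the set $\{D'\neq0\}$ is null. So $\tilde G=G$ and $\tilde\phi=\phi+\varepsilon$ on $[0,T^{(1)}]$. But by Lemma 3.3(1), $\phi$ and $\tilde\phi$ then have a common zero there. This contradiction proves part 1.

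**Step 4: $\varepsilon=0$.** Applying Step 1 in both directions gives $w\equiv0$. Hence $\tilde\tau=\tau$ on $I$, $\tilde\phi=\phi$ on $[0,T^{(1)}]$, and a.e. on $I$,

$$V'(t)=D'(t)-aD'(Lt),\qquad D'(t)\ne0\Rightarrow\phi(t)=0,\qquad V'(t)\ne0\Rightarrow\tau(t)=t.$$

Discard the $L$-orbits of the exceptional points, which form a null set. Recall that $D'$ vanishes at negative times and near $T^{(1)}$. Each remaining point with $D'\ne0$ therefore lies in a finite run $Ls,\dots,L^ns$ of such points, with $n\geq1$, $s\in I$ and $D'(s)=D'(L^{n+1}s)=0$.

Then $V'(s)\ne0$ and $V'(L^ns)\ne0$, so $\tau$ fixes both $s$ and $L^ns$. Since $\phi=0$ along the run,

$$L^ns=\tau(L^ns)=M^n\tau(s)=M^ns.$$

As $L\ne M$, the affine maps $L^n$ and $M^n$ differ, so there is at most one such $s$ for each $n$. Hence $D'=0$ a.e., which proves part 2. ∎

### A.5 Proof of Lemma 3.5

Here $\phi(t)=W(t)-\gamma W(L^{-1}t)$. Lemma 3.3(2) excludes both signs on $[\zeta,T]$, so $\phi=0$ there. Differentiating gives $\tau'(t)=\tau'(L^{-1}t)$ a.e. on $[\zeta,T]$. By (10), $\phi(0)=\tau(0)-c\le0$, so $G(\zeta)=0$. The input of queue 1 up to time $L^{-1}\zeta$ is thus $H$, which creates no queue.

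Consequently, if $s\in[0,T)$ and $W(s)>0$, then $s>L^{-1}\zeta$ and $W(L^ks)=\gamma^kW(s)>0$ for all $k\geq0$. For a.e. such $s$, (9) gives

$$\mu\tau'(s)=\mu\tau'(L^ks)=1-G'(L^ks)+\gamma G'(L^{k+1}s).$$

Multiplying by $(1-\gamma)\gamma^k$ and summing over $k\geq0$, we get

$$\mu\tau'(s)=1-(1-\gamma)G'(s).\tag{17}$$

So $W$ is non-increasing on $[0,T]$. If $W(0)=0$, then $W=0$ on $[0,T]$, which is (7).

Otherwise $\zeta<c$ and $W(L^k0)>0$ for all $k$, so $W>0$ on $[0,T)$. Queue 1 then serves a mass $\mu T$, which forces $\mu=1$. By (17), $G'(Ls)=G'(s)$ a.e. on $[0,T]$. For a.e. $t\in(\zeta,c)$ we have $\tau'(t)=\tau'(L^{-1}t)=\gamma G'(t)$, and (17) gives $G'(t)=1$. Hence $G'=0$ on each $L^k(0,\zeta)$ and $G'=1$ on each $L^k(\zeta,c)$. Finally $H(T)=\zeta/(1-\gamma)$, which gives (8). ∎

## B Proof of Theorem 3.2

Let $\mu=1$ and $\rho\in(1,\rho^\star]$. We first show that (5)–(6) is a consistent schedule.

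**Getting the rates.** We have $T^{(2)}=\rho y/(1-b)\le T=T^{(1)}$. The function $H$ is continuous, $H(\theta)=\theta$ on $[0,\xi]$, and $H(T)=\sum_kd_k=\sigma(\rho)T$. The function $y_\theta E_k(r_\theta)$ vanishes while $r_\theta\le(a/b)^k$ and increases strictly afterwards. In particular $H$ is constant after $L^{N-1}\xi$.

Let $p_k=\sum_{j<k}a^j$ and $q_k=\sum_{j<k}b^j$. Consider an interval of $\theta$ on which exactly $e_0(r_\theta),\dots,e_{n-1}(r_\theta)$ are positive. There $r_\theta y_\theta=(\theta+p_ny_\theta)/q_n$, which has slope $p_{n+1}/q_n$. For $1\le k<n$,

$$y_\theta E_k(r_\theta)=\theta+p_ky_\theta-q_kr_\theta y_\theta.$$

This has slope $p_{k+1}-q_kp_{n+1}/q_n$, which is less than $a^k$ because $p_k/q_k\le p_n/q_n$. Therefore $0\le H'<1$ a.e. on $[\xi,T]$. So we have a schedule, and $\mathcal S(G)=[\xi,T]$.

**Checking consistency.** For $k<N$ we have $d_k-d_{k+1}=c^{(2)}b^k-ya^k$. Induction gives $d_k=L^k\xi-M^k0$ for $0\le k\le N$. Since $\mu=1$, we have $U=0$ and $\tau(t)=Lt-H(Lt)+H(t)$ on $I$. Substituting (6), for $0\le k\le N$,

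$$\begin{aligned}\tau(L^k\theta)&=M^k0+y_\theta\max\{a^k,r_\theta b^k\}&&\text{for }\theta\in[0,\xi],\\ \tau(L^{k-1}\theta)&=M^k0+a^k(\theta-\xi)&&\text{for }\theta\in[\xi,c^{(1)}].\end{aligned}\tag{18}$$

Also $\tau(L^{-1}\theta)=0$ for $\theta\in[0,\xi]$. We check (3) in four ranges.

- For $\theta\in[0,\xi]$, we have $\phi(\theta)=r_\theta y_\theta-\rho y\le0$, and $G'=0$.
- For $\theta\in[0,\xi]$ and $1\le k\le N$,
$$\phi(L^k\theta)=y_\theta\big(\max\{a^k,r_\theta b^k\}-\max\{ba^{k-1},r_\theta b^k\}\big)\ge0.$$
This vanishes when $r_\theta>(a/b)^k$, and $G'=1$ a.e. on the rest of the range.
- For $\theta\in[\xi,c^{(1)}]$ and $0\le k<N$, we have $\phi(L^k\theta)=(a-b)a^k(\theta-\xi)\ge0$, and $G'=1$.
- For $t\in[L^N\xi,T]$, the function $\phi(t)=Lt-Mt$ is increasing. It is non-negative at $L^N\xi$ by the second item, and $G'=1$.

**Case 1.** Here $\xi<c^{(1)}$. The support of $H$ consists of the $N$ disjoint intervals $L^k[\theta_k,\xi]$, $0\le k<N$, where $r_{\theta_k}=(a/b)^k$. They carry the masses $d_k$. By (4) and (18), wave $k$ ends at $M^{-1}\tau(L^k\xi)=M^k0$, as claimed.

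**Case 2.** Take the schedule for $T-m$ and $\rho^\star$. Here $\xi=c^{(1)}$, and $\mathcal S(H)=[0,L^{N-1}\xi]$ is one interval. Keep $L$, $M$ and $G$, but open the network at time $-m$, with queue 2 serving class 2 during $[-m,0]$.

Since $G(c^{(1)})=0$, the function $\tau$ becomes $\max\{t,-m\}$ for $t\le0$ and is unchanged for $t\ge0$. So $\phi$ is unchanged for $t\ge c^{(1)}$. On $[-m,c^{(1)}]$ we have $G'=0$ and

$$\phi(t)\le\tau(t)-ML^{-1}t.$$

The right side has slope at least $1-b/a>0$ and vanishes at $c^{(1)}$. Hence $\phi\le0$ there, and (3) holds. Translating time by $m$ gives the stated schedule.

**Case 3.** Let $\phi$ and $A$ belong to the schedule of case 1. We show that $(c^{(1)},c^{(2)}/\mu,G)$ is consistent for the rate $\mu$. It has the same $H$ and $A$. Write $\tau_\mu$ and $\phi_\mu$ for its other functions.

Let $0\le t\le L^{N-1}\xi$. For each $\theta\in(\xi,c^{(1)})$, the interval $[t,Lt]$ contains a point $L^k\theta$ with $0\le k<N$, and $G'=1$ at such points. By the assumed bound on $\mu$,

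$$A(t)-t=G(Lt)-G(t)\ge a^{N-1}(c^{(1)}-\xi)\ge(\mu-1)t.$$

On $[L^{N-1}\xi,T]$ we have $A(t)=Lt$, which meets $\mu t$ at a single time $t_e$. Hence $\mu\tau_\mu(t)=\max\{A(t),\mu t\}$ on $I$.

It follows that $\mu\phi_\mu=\phi$ on $[0,t_e]$, and that $\mu\phi_\mu\ge\phi\ge0$ on $[t_e,Lt_e]$. On $[Lt_e,T]$, the function $\phi_\mu$ has slope $1-b/a>0$. Since $G'=1$ on $[t_e,T]$, condition (3) holds.

Finally $\mathcal S(H)\subset[0,t_e]$. In (4), $F^{(1)}$ is therefore unchanged and every class 2 arrival time is divided by $\mu$. ∎
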